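# A Sharp Limit on Working Set Size for the Worst Likely Assignment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many working examples the worst likely assignment error bound can handle when it uses the complete filter. With $t$ training examples, the limit is $t^{3/2}/z$, where $z$ is the normal quantile for the bound failure probability. Beyond this limit, the bound cannot validate better-than-chance performance, for any distribution and any training procedure that treats the two labels symmetrically. The constant is sharp. For VC classes, matching upper and lower bounds show that $w \gg t$ working examples have the same effect as discarding all but $t^3/(t+w)^2$ training examples.

**Keywords:** error bound, transduction, permutation test, VC dimension, minimax rate

## 1. Introduction

The worst likely assignment bound (Bax and Callejas, 2008) validates a classifier over $w$ working examples, using their inputs and $t$ labeled training examples. Its *complete filter* tries each assignment of labels to the working examples and retrains on every partition of the resulting data. It rejects the assignment if the actual partition has unusually high error. The bound is the highest error among the surviving assignments. It holds with probability at least $1-\delta$ for every training procedure and all $t$ and $w$.

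A large working set does no harm to transductive VC bounds (Vapnik, 1998), since it only makes the working error less variable. It is natural to expect the same of the complete filter, at least for a well-chosen training procedure. This paper asks whether that is so. With unlimited computation and a free choice of training procedure, how many working examples can the complete filter handle?

The answer is $t^{3/2}/z$, where a standard normal variable exceeds $z$ with probability $\delta$. Above that size, the bound rises to $1/2$ or more for every accurate, label-symmetric training procedure, even one that makes no errors. Below that size, there is such a procedure with bound $O(1/t)$. For $t=100$ and $\delta=0.1$, this asymptotic formula gives about 780 working examples.

For VC classes, we also find the exact order of the loss below the limit. The best bound that any training procedure can obtain follows the usual optimal learning rate, both with and without noise, but with $t$ replaced by $t^3/(t+w)^2$.

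Both results have the same cause. An assignment of nearly random labels corrupts the training sets of the other partitions. To reject it, the training procedure must learn from data in which only about a fraction $t/(t+w)$ of the labels carry information. Such noise multiplies the useful sample size by the square of that fraction.

The closest earlier work is empirical. Bax and Callejas (2008, Section 8.3) observe that their nearest neighbor bounds weaken as $w$ grows from 3 to 10, and Bax (2015) strengthens the bounds with a new scoring function. Our limit applies to that function too. Searches over joint assignments also appear in transductive conformal prediction (Vovk, 2013; Lee et al., 2024), where computation is a recognized obstacle to large working sets. Minimax lower bounds for transduction (Tolstikhin and Lopez-Paz, 2016) concern the error itself, and they do not deteriorate as $w/t$ grows. We know of no earlier theorem on the tightness of the complete filter.

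Several ideas here come from elsewhere. The quadratic cost of label noise goes back to Angluin and Laird (1988). The distributions in Section 5.1 are the usual ones for VC lower bounds (Devroye et al., 1996, Chapter 14). Section 5.3 uses the learner of Mathiasen et al. (2026) as a subroutine. For a related mismatch between permutation and sampling distributions in two-sample tests, see Chung and Romano (2013).

Section 2 gives notation. Section 3 constructs assignments that are hard to reject. Section 4 proves the limit and its sharpness. Section 5 treats VC classes. Section 6 discusses a remedy and some open questions.

## 2. Concepts and Notation

Assume $w\ge t$, and let $n=t+w$. The *complete sequence* $C$ consists of examples $Z_i=(X_i,Y_i)$, $1\le i\le n$, drawn i.i.d. from a distribution $D$ with labels in $\{0,1\}$. The first $t$ are training examples. The rest are working examples, and their labels $a^*$ are hidden. Sets of examples are multi-sets, and all maps are assumed measurable. We use $E$ for errors and $\mathbb E$ for expectations.

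A *training procedure* maps a training set, a set of working inputs, and an independent random seed to a classifier. It may depend on $t$, $w$, and $\delta$. It is *label-symmetric* if inverting all training labels inverts the classifier, in distribution over the seed. Nearest neighbor classifiers and support vector machines with fair tie breaking are examples.

Let $g^*$ be the classifier trained on the actual data. For an assignment $a\in\{0,1\}^w$, let $e(a)$ be the working error of $g^*$ if the working labels are $a$. The actual error is $E_C=e(a^*)$.

Let $C(a)$ be $C$ with working labels $a$. For a size-$t$ subset $S$ of $\{1,\dots,n\}$, train on the examples of $C(a)$ indexed by $S$, and let $E(a,S)$ be the error over the other examples. Let $P_S$ denote probability over a uniform $S$ and a fresh seed. The likely set and the bound are

$$L=\{a \mid P_S[E(a,S)\ge e(a)]>\delta\},\qquad B=\max_{a\in L}e(a).$$

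The set $L$ contains the assignment with $e(a)=0$, so it is not empty. For deterministic procedures, $B$ is the bound of Bax and Callejas (2008, Theorem 3.1). Their argument also covers random seeds: given the set of all $n$ examples, $E_C$ has the same distribution as $E(a^*,S)$, so

$$P[B<E_C]\le\delta. \tag{1}$$

Let $\Phi$ be the standard normal distribution function. For $\delta<1/2$, define $z>0$ by $\Phi(-z)=\delta$.

## 3. Noisy Assignments

Section 3.1 shows the effect for a simple classifier. Section 3.2 gives the general construction.

### 3.1 Example

Let $t$ be odd, and let the classifier always predict the majority training label. Suppose all training labels are zero. Consider an assignment with $r=\lfloor w/2+t/4\rfloor$ ones, so that $g^*$ makes $r$ errors.

If another partition places $i>t/2$ ones in its training set, then its classifier makes $w-r+i>r$ errors. The fraction of ones in $C(a)$ is $1/2-t/(4n)+O(1/n)$. So if $w/t^{3/2}\to\nu>0$, the fraction of such partitions tends to $\Phi(-1/(2\nu))$. For $\nu>1/(2z)$, this exceeds $\delta$, and the bound is at least $r/w\approx1/2$.

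Section 4 shows that a better procedure can double this working set size, and that no label-symmetric procedure can do more.

### 3.2 Construction

Fix a set $A$ of inputs and a number $p\in(0,1)$. Independently of $C$, draw $N$ from the binomial distribution with parameters $n$ and $(1-p)/2$. Mark $N$ working positions, selected uniformly at random. (If $N>w$, select among all $n$ positions instead.) Invert the label of each marked example that has its input in $A$. Call the resulting sequence $C'$. If $N\le w$, then $C'=C(a)$ for an assignment $a$, which we call the *noisy assignment*.

Let $D'$ be the distribution obtained from $D$ by inverting the label with probability $(1-p)/2$ whenever the input is in $A$. Let $p^*=1-2N/w$.

**Lemma 3.2.1**

*Listed in uniformly random order, $C'$ is an i.i.d. sample from $D'$. Also, $p^*$ has mean $(np-t)/w$ and variance at most $n/w^2$.*

**Proof of Lemma 3.2.1**

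The examples in $C$ are i.i.d. and independent of the marks. Both properties survive a random reordering. After reordering, the marked positions form a uniformly random subset of binomial size, so the marks are i.i.d. This proves the first claim. The second follows from $\mathbb EN=n(1-p)/2$ and $\operatorname{Var}N\le n/4$, completing the proof.

Let $E'(S)$ be the working error for partition $S$ of $C'$. For a threshold $\tau$, define

$$\Pi=P_S[E'(S)>\tau].$$

This does not depend on the order of $C'$. By the definition of $L$,

$$N\le w,\quad e(a)\le\tau,\quad \Pi>\delta\quad\Longrightarrow\quad B\ge e(a). \tag{2}$$

## 4. The Limit on Working Set Size

Section 4.1 shows that the bound is ineffective above the limit. Section 4.2 gives a procedure that reaches the limit. Section 4.3 covers some other filters.

### 4.1 Above the Limit

Let $\bar D$ be $D$ with all labels inverted.

**Theorem 4.1.1**

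*Fix $\delta\in(0,1/2)$ and $\epsilon>0$. Let $t\to\infty$ with*

$$\liminf \frac{w}{t^{3/2}}>\frac1z.$$

*Let the distribution $D$ and the training procedure be arbitrary; both may vary with $t$. Let $V$ be the event $\max(B,E_C)\le 1/2-\epsilon$.*

1. *If the procedure is label-symmetric, then $P_D[V]\to0$.*
2. *For every procedure, $P_D[V]+P_{\bar D}[V]\le1+o(1)$.*

Part 1 holds even if the procedure knows $D$ up to the names of the two labels. Part 2 says that a procedure without symmetry can do no better than guess the names.

**Proof of Theorem 4.1.1**

Choose $\theta$ with $\limsup t^{3/2}/n<\theta<z$. Use the noisy assignment with $A$ the whole input space and $p=\theta/\sqrt t$. Set

$$\omega=(tw)^{-1/4},\qquad \tau=\tfrac12-\omega.$$

Since $t/w\to0$, we have $\omega\sqrt t\to0$ and $\omega\sqrt w\to\infty$.

*Step 1: the actual partition.* By Lemma 3.2.1, $\sqrt t\,p^*$ has mean $(n/w)(\theta-t^{3/2}/n)$, and its variance tends to zero. So there is a constant $c>0$ such that, with probability tending to one,

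$$c/\sqrt t\le p^*\le z/\sqrt t. \tag{3}$$

This implies $N\le w$.

For each working position $i$, let $\xi_i=-1$ if it is marked and $\xi_i=1$ otherwise. Let $v_i=1-2|g^*(X_i)-Y_i|$. Then

$$e(a)=\frac12-\frac1{2w}\sum_{i>t}\xi_iv_i.$$

Condition on $C$, $g^*$, and $N$. The marked positions are a sample without replacement, so $e(a)$ has mean $1/2-p^*(1/2-E_C)$ and variance at most $N/w^2\le1/w$. Hence, with probability tending to one,

$$\left|e(a)-\tfrac12+p^*(\tfrac12-E_C)\right|\le\omega. \tag{4}$$

For large $t$, Inequalities (3) and (4) and the condition $E_C\le1/2-\epsilon$ imply $1/2-\epsilon<e(a)\le\tau$. If also $\Pi>\delta$, then (2) gives $B>1/2-\epsilon$. So

$$P_D[V]\le P_D[\Pi\le\delta]+o(1), \tag{5}$$

and the same holds for $\bar D$.

*Step 2: the other partitions.* By Lemma 3.2.1, we may generate $\Pi$ as follows. Draw $Z=(Z_1,\dots,Z_n)$ i.i.d. from $D$. Independently draw i.i.d. signs $\xi_1,\dots,\xi_n$, and invert the labels that have sign $-1$. Signs with mean $p$ give the distribution of $\Pi$ under $D$. Signs with mean $-p$ give its distribution under $\bar D$. Write $P_+$ and $P_-$ for these two experiments.

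Let $F$ be the working error of the classifier trained on partition $S$, measured against the labels in $Z$. Define events

$$G_+=\{F\ge\tfrac12\},\qquad G_-=\{F<\tfrac12\}.$$

They depend only on $Z$, $S$, the seed, and the signs indexed by $S$. Given these, the remaining signs are independent, so under $P_\pm$ the error $E'(S)$ has mean $1/2\mp p(1/2-F)$ and variance at most $1/(4w)$. On $G_\pm$ that mean is at least $1/2$. By Chebyshev's inequality,

$$P_\pm[G_\pm\text{ and }E'(S)\le\tau]\le\frac1{4w\omega^2}\to0. \tag{6}$$

Let $q_\pm(Z)=P_\pm[G_\pm\mid Z]$. For fixed $Z$, $S$, and seed, each pattern of the $t$ training signs belongs to either $G_+$ or $G_-$. Sum the smaller of its two probabilities over all patterns to get

$$q_+(Z)+q_-(Z)\ge 2P_+[\xi_1+\dots+\xi_t<0].$$

The right side tends to $2\Phi(-\theta)>2\delta$. So there is a constant $\kappa>0$ such that, for large $t$ and every $Z$,

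$$\max(q_+(Z),q_-(Z))\ge\delta+2\kappa. \tag{7}$$

*Step 3: concentration over the signs.* Fix $Z$ and one of the two experiments. Let $f_S(\xi)$ be the probability of $G_\pm$ over the seed. Expand $f_S$ in the orthonormal basis of products of standardized signs, with coefficients $\hat f_S(J)$ for $J\subseteq\{1,\dots,n\}$. The coefficient is zero unless $J\subseteq S$. For nonempty $J$, the Cauchy-Schwarz inequality gives

$$\big(\mathbb E_S\hat f_S(J)\big)^2\le P_S[J\subseteq S]\;\mathbb E_S\hat f_S(J)^2\le\frac tn\,\mathbb E_S\hat f_S(J)^2.$$

Sum over nonempty $J$. This shows that $\mathbb E_Sf_S(\xi)$, which has mean $q_\pm(Z)$, has variance at most $t/n\to0$. (This is the variance bound for U-statistics of Hoeffding, 1948.)

Now

$$\Pi\ge\mathbb E_Sf_S(\xi)-P_S[G_\pm\text{ and }E'(S)\le\tau].$$

Apply Chebyshev's inequality to the first term, and apply Markov's inequality with (6) to the second. With probability $1-o(1)$, we get $\Pi\ge q_\pm(Z)-\kappa$. Therefore

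$$P_\pm[\Pi\ge\delta+\kappa]\ge P[q_\pm(Z)\ge\delta+2\kappa]-o(1). \tag{8}$$

By (7), the two probabilities on the right sum to at least one. With (5), this proves Part 2.

For a label-symmetric procedure and fixed $Z$, the distribution of $F$ under $P_-$ is that of $1-F$ under $P_+$. So $q_-(Z)\le q_+(Z)$, and (7) gives $q_+(Z)\ge\delta+2\kappa$ for every $Z$. Then (8) and (5) give Part 1, completing the proof.

### 4.2 Below the Limit

Majority voting fails early because a narrow win by the wrong label makes it wrong everywhere. The following *ramp procedure* hedges instead. If there are $i$ ones among the training labels, compute

$$s=\frac{2i-t}{\sqrt t},\qquad \phi(s)=\min\left(1,\max\left(0,\frac12+\frac{s}{2z}\right)\right).$$

Label each distinct working input one with probability $\phi(s)$, independently. This procedure is label-symmetric.

**Theorem 4.2.1**

*Fix $\delta\in(0,1/2)$, and let $t\to\infty$ with $\limsup w/t^{3/2}<1/z$. For all large $t$, if the inputs are distinct and the training labels are all equal, then the ramp procedure has*

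$$B\le\frac{2\ln(2/\delta)}{t}.$$

Take $D$ to have a constant label and an input distribution without atoms. Then $E_C=0$ for $t\ge z^2$, whatever the value of $w$. Yet the bound jumps from $O(1/t)$ to at least $1/2-o(1)$ as $w$ crosses $t^{3/2}/z$. The same holds for any fixed target function, by adding that function modulo two to all labels and predictions.

**Proof of Theorem 4.2.1**

By symmetry, let the training labels be zero. For $t\ge z^2$, $g^*$ predicts zero, so an assignment with $r$ ones has $e(a)=r/w$. Let $M=wE(a,S)$. Since $n/w\le2$, it is enough to show that, for large $t$,

$$r\ge\frac nt\ln\frac2\delta\quad\Longrightarrow\quad P_S[M\ge r]\le\delta.$$

Suppose this fails along a sequence of pairs $(t,r)$ with $t\to\infty$. Pass to a subsequence on which

$$\theta_t=\sqrt t\,(1-2r/n)\to\theta\in[-\infty,\infty],\qquad n/t^{3/2}\to\nu\in[0,1/z).$$

For a random partition, $i$ is hypergeometric, so $s$ has mean $-\theta_t$ and variance at most one.

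If $\theta=\infty$, then $\phi(s)=0$ with probability tending to one. In that case $M=r-i$, which is at least $r$ only if $i=0$. But $P_S[i=0]\le(1-r/n)^t\le\delta/2$.

If $\theta=-\infty$, then $\phi(s)=1$ with probability tending to one. In that case $M\le n-r<r$.

Now let $\theta$ be finite. Given $S$, the variance of $M$ is at most $w/4=o(t^2)$, and its mean is

$$(r-i)(1-\phi(s))+(w-r+i)\phi(s)=r-i+\phi(s)\left(\frac{n\theta_t}{\sqrt t}+s\sqrt t\right).$$

So $(M-r)/t$ differs from $\nu\theta\phi(s)-1/2$ by a term that tends to zero in probability. If $\nu\theta\le0$, then $P_S[M\ge r]\to0$.

Otherwise $\nu>0$ and $\theta>0$. Then $t/n\to0$ and $r/n\to1/2$, so $s$ converges in distribution to $U-\theta$, with $U$ standard normal. Hence

$$\limsup P_S[M\ge r]\le P[\nu\theta\,\phi(U-\theta)\ge\tfrac12].$$

At $U=z$,

$$\nu\theta\,\phi(z-\theta)=\nu\theta\max\left(0,1-\frac{\theta}{2z}\right)\le\frac{\nu z}{2}<\frac12.$$

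Since $\phi$ is continuous and nondecreasing, the event requires $U\ge z'$ for some $z'>z$. So its probability is less than $\delta$.

In every case $\limsup P_S[M\ge r]<\delta$. This is a contradiction, completing the proof.

### 4.3 Sampled Filters, Ties, and Scoring Functions

In the proof of Theorem 4.1.1, a fraction at least $\delta+\kappa$ of the partitions have error strictly greater than $e(a)$. So random tie breaking does not affect the theorem. By Chebyshev's inequality, the theorem also holds for sampled filters, provided the number of sampled partitions tends to infinity.

The limit extends to filters that rank partitions by the average of $|f(X)-Y|$ over the working set, where $f$ is a trained predictor with values in $[0,1]$. Call the training of $f$ label-symmetric if inverting the labels replaces $f$ by $1-f$ in distribution. After scaling, the near neighbor scoring function of Bax (2015) has this form, with $f$ a weighted average of neighbors' labels.

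**Corollary 4.3.1**

*Let $t$, $w$, and $\delta$ be as in Theorem 4.1.1. Suppose the filter uses a label-symmetric predictor $f$ whose actual score is at most $1/2-\epsilon$ with probability tending to one. Then, for any classifier $g^*$ trained on the observed data, the bound is at least $1/2-o(1)$ with probability tending to one.*

**Proof of Corollary 4.3.1**

Use $v_i=1-2|f(X_i)-Y_i|$. Inverting a label still negates $v_i$, and the variance bounds need only $|v_i|\le1$. So Steps 1 to 3, with scores in place of errors, show that the noisy assignment is accepted with probability tending to one. Inequalities (3) and (4), applied to $g^*$, give $e(a)\ge1/2-o(1)$, completing the proof.

## 5. Best Bounds for VC Classes

Let $H$ be a class of classifiers with VC dimension $d$. Let $R^*$ be the infimum of their error probabilities under $D$. Define

$$\rho=\min\left(1,\ \frac{d+\ln(1/\delta)}{t^3/(t+w)^2}\right).$$

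In this section, all unspecified constants are universal.

**Theorem 5.1**

*There is a constant $K$ such that, for every class $H$ with $2\le d<\infty$, every $\delta\le1/10$, and all $t\ge1$ and $w\ge Kt$,*

$$\inf\ \sup_{D:\,R^*=0}\mathbb E\,B=\Theta(\rho),\qquad \inf\ \sup_D\ \mathbb E\max(0,B-R^*)=\Theta(\sqrt\rho).$$

*The infima are over all training procedures, including those that return classifiers outside $H$. The upper bounds hold for all $w\ge t$.*

So the complete filter attains the optimal VC rates when $w$ is proportional to $t$. For larger working sets, it loses a factor of order $(w/t)^2$ without noise and $w/t$ with noise. The loss is total when $w$ has order $t^{3/2}/\sqrt{d+\ln(1/\delta)}$.

Section 5.1 proves the lower bounds. Sections 5.2 and 5.3 prove the upper bounds.

### 5.1 Proof of the Lower Bounds

*Parameters.* Let $k_1=\min(d-1,t)$ and $k_2=\min(\ln(1/\delta),t)$. There are two cases.

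- *Dimension case.* If $k_2\le1000k_1$, set $k=\ell=k_1$.
- *Confidence case.* Otherwise, set $k=k_2$ and $\ell=1$. Then $k>1000$ and $\delta\le e^{-k}$.

In both cases $1\le\ell\le k\le t$, and $k$ is at least a constant times $\min(d+\ln(1/\delta),t)$. Set

$$p=\max\left(\sqrt{\frac{k}{20t}},\ \frac{20t}{n}\right),\qquad \lambda=\frac{k}{200tp^2}=\min\left(\frac1{10},\ \frac{kn^2}{80000\,t^3}\right).$$

Then $\lambda$ is at least a constant times $\rho$, and $p\le1/4$ for $K\ge80$.

Take $(\alpha,\gamma)=(\lambda,1)$ for the first lower bound and $(\alpha,\gamma)=(1/2,\sqrt{2\lambda})$ for the second. Set

$$b=p\gamma,\qquad \eta=\alpha b/100,\qquad \tau=\alpha/2-0.35\,\alpha b.$$

For both choices, $\alpha\le1/2$, $b\le1/4$, and $t\alpha b^2=k/200$.

*Distributions.* Select inputs $x_0,\dots,x_\ell$ that $H$ shatters. Draw $\sigma$ uniformly from $\{0,1\}^\ell$. Under $D_\sigma$, input $x_0$ has probability $1-\alpha$ and label zero. Each other input $x_j$ has probability $\alpha/\ell$, and its label is $\sigma_j$ with probability $(1+\gamma)/2$. So $R^*=\alpha(1-\gamma)/2$. We will show that

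$$P[B\ge R^*+\alpha\gamma/25]\ge1/20. \tag{9}$$

Then (9) also holds for some fixed $\sigma$. This proves both lower bounds, since $\alpha\gamma$ is $\lambda$ for the first choice and $\sqrt{\lambda/2}$ for the second.

*Typical samples.* Use the noisy assignment with $A=\{x_1,\dots,x_\ell\}$. Compare the fractions of $(x_j,\sigma_j)$ and $(x_j,1-\sigma_j)$ in a set of examples with

$$\frac\alpha\ell\cdot\frac{1+\beta}2\quad\text{and}\quad\frac\alpha\ell\cdot\frac{1-\beta}2,\qquad 1\le j\le\ell.$$

Say the set has *bias* $\beta$ if these $2\ell$ absolute differences sum to at most $\eta$. Let $u(g)$ be the fraction of $j\ge1$ with $g(x_j)\ne\sigma_j$. On a set with bias $\beta$, the contribution of inputs in $A$ to the error of any classifier $g$ is within $\eta$ of

$$\alpha/2-\alpha\beta\,(\tfrac12-u(g)). \tag{10}$$

For $K$ large enough, the following all hold with probability at least 0.99:

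1. $0.9p\le p^*\le1/2$.
2. The actual working set has bias $\gamma$.
3. The working set with labels $a$ has bias $p^*\gamma$.
4. Both $C'$ and the working set of a random partition of $C'$ have bias $b$.

For the first, Lemma 3.2.1 shows that $p^*$ has mean between $0.95p$ and $(1+1/K)p$. Its standard deviation is at most $\sqrt{2/w}\le p\sqrt{40/K}$. Apply Chebyshev's inequality.

For the others, each count is distributed as a sum of independent indicators with the required mean. (For the third, condition on the marks. For the fourth, use Lemma 3.2.1.) So the expected sum of absolute differences is at most $2\sqrt{\ell\alpha/w}=O(\eta/\sqrt K)$. Apply Markov's inequality.

Next we show, in each of the two cases, that

$$P[\Pi>\delta]\ge0.2. \tag{11}$$

*Dimension case.* A random partition of $C'$ has $t$ training examples drawn i.i.d. from $D'_\sigma$. Its working inputs are independent of those examples and of $\sigma$. Changing one entry of $\sigma$ changes the training distribution by Kullback-Leibler divergence

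$$\frac{t\alpha}{\ell}\,b\ln\frac{1+b}{1-b}\le\frac{4t\alpha b^2}{\ell}=\frac1{50}.$$

By Pinsker's inequality, the total variation distance is at most 0.1. So the trained classifier $g$ gets each $\sigma_j$ wrong with probability at least 0.45. Hence $\mathbb Eu(g)\ge0.45$, and $P[u(g)\ge0.2]\ge0.3125$.

If $u(g)\ge0.2$ and the working set has bias $b$, then (10) gives $E'(S)\ge\alpha/2-0.31\alpha b>\tau$. So $\mathbb E\Pi\ge0.3$. Since $\mathbb E\Pi\le0.1+P[\Pi>\delta]$, this proves (11).

*Confidence case.* Inverting all labels at $x_1$ maps the distribution of $C'$ for $\sigma=1$ to its distribution for $\sigma=0$, and it preserves having bias $b$. Fix a set with bias $b$ for $\sigma=1$. We show that either this set or its inverted copy has $\Pi>\delta$. That gives $P[\Pi>\delta]\ge0.99/2$.

Let $M_y$ count the copies of $(x_1,y)$ in the set. Then

$$0<M_1-M_0\le1.01\,n\alpha b,\qquad M_0\ge0.37\,n\alpha,\qquad M_0+M_1\le1.01\,n\alpha.$$

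Let $i_y$ count the copies of $(x_1,y)$ in a random training set. Call the training set *balanced* if

$$|i_1-t\alpha/2|+|i_0-t\alpha/2|\le4t\alpha b.$$

The left side has mean at most $1.01\,t\alpha b+\sqrt{2.02\,t\alpha}\le2t\alpha b$, because $t\alpha b^2>5$. So the training set is balanced with probability at least $1/2$. Balanced counts satisfy $i_y\le2t\alpha$ and $|i_1-i_0|\le4t\alpha b$.

Write $P_1$ and $P_0$ for probability over partitions and seeds, for the set and its copy. For balanced counts,

$$\frac{P_1[i_1,i_0]}{P_0[i_1,i_0]}=\frac{\binom{M_1}{i_1}\binom{M_0}{i_0}}{\binom{M_0}{i_1}\binom{M_1}{i_0}}.$$

This is at most one if $i_1\le i_0$. Otherwise, for $K\ge80$, it is

$$\prod_{j=i_0}^{i_1-1}\frac{M_1-j}{M_0-j}\le(1+3b)^{4t\alpha b}\le e^{0.06k}.$$

Given $(i_1,i_0)$, the procedure receives the same data from the set and from its copy. So

$$P_1[\text{balanced},\,g(x_1)=0]+P_0[\text{balanced},\,g(x_1)=1]\ge\tfrac12e^{-0.06k}>2\delta.$$

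On either event, the number of working errors is at least

$$M_1-t\alpha/2-4t\alpha b\ \ge\ w\alpha/2+\alpha b\,(0.49n-4t)\ >\ w\tau.$$

One of the two events has probability greater than $\delta$, which proves (11).

*Conclusion.* By (1) and (11), with probability at least $0.2-0.1-0.01>1/20$, we have $\Pi>\delta$, $B\ge E_C$, and properties 1 to 3. Note that $\eta\le\alpha\gamma/400$, and apply (10) to $g^*$.

- If $g^*(x_0)=1$, then $B\ge E_C\ge R^*+1/2-2\eta$.
- If $u(g^*)>0.05$, then $B\ge E_C\ge R^*+0.05\,\alpha\gamma-\eta$.
- Otherwise, $e(a)\le\alpha/2-(0.9)(0.45)\alpha b+\eta<\tau$. By (2), $B\ge e(a)\ge\alpha/2-\alpha\gamma/4-\eta=R^*+\alpha\gamma/4-\eta$.

Each alternative gives $B\ge R^*+\alpha\gamma/25$. This is (9), completing the proof of the lower bounds.

### 5.2 Proof of the Upper Bound with Noise

Let $\Delta$ be the largest absolute difference, over $H$, between error on a sample of size $t$ and error on the population. For sampling with replacement, $\mathbb E\Delta\le c\sqrt{d/t}$, and $\mathbb Ee^{y(\Delta-\mathbb E\Delta)}\le e^{y^2/(8t)}$ for $y>0$ (Devroye and Lugosi, 2001, Chapters 2 to 4).

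Sampling without replacement does not increase the mean of a convex function of the sample sum (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for vector sums). Apply this to $e^{y\Delta}$. It follows that, for a random training set from any $n$ fixed examples, with probability at least $1-\delta$,

$$\Delta\le\Delta_0=c\sqrt{\frac dt}+\sqrt{\frac{\ln(1/\delta)}{2t}}. \tag{12}$$

**Lemma 5.2.1**

*Let the procedure minimize training error over $H$, and let $\hat R$ be the training error of $g^*$. For every data set,*

$$B\le\hat R+\frac{3n}{t}\Delta_0.$$

**Proof of Lemma 5.2.1**

Let $a\in L$, and let $R_a$ denote error over all $n$ examples of $C(a)$. Then

$$R_a(g^*)=e(a)-\frac tn\,(e(a)-\hat R).$$

Suppose partition $S$ of $C(a)$ satisfies (12). Its classifier $g$ has $R_a(g)\le R_a(g^*)+2\Delta_0$, and the working error of $g$ exceeds $R_a(g)$ by at most $(t/w)\Delta_0$. So $E(a,S)\le R_a(g^*)+3\Delta_0$.

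This event has probability at least $1-\delta$, so it intersects the event $E(a,S)\ge e(a)$. Hence $(t/n)(e(a)-\hat R)\le3\Delta_0$, completing the proof.

Comparing $g^*$ with fixed classifiers whose error approaches $R^*$ gives $\mathbb E\max(0,\hat R-R^*)\le1/(2\sqrt t)$. With the lemma and $B\le1$, this proves the $O(\sqrt\rho)$ upper bound.

### 5.3 Proof of the Upper Bound without Noise

Even if the data have no noise, the assignments do. So we need a learner that tolerates noise. Mathiasen et al. (2026, Theorem 1) give a deterministic learner with the following property. For every distribution and every $\delta'\in(0,1)$, given $m$ i.i.d. examples, with probability at least $1-\delta'$ its error probability is at most

$$R^*+c\left(\sqrt{\frac{R^*(d+\ln(48/\delta'))}{m}}+\frac{d+\ln(48/\delta')}{m}\right). \tag{13}$$

If $t=1$, then $\rho=1$ and there is nothing to prove. Otherwise let $m=\lfloor t/2\rfloor$, and use the following procedure:

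1. Draw $m$ numbers uniformly with replacement from $\{1,\dots,n\}$.
2. Replace the distinct numbers by examples from distinct, uniformly selected training positions, keeping the pattern of repeats.
3. Apply the learner to the resulting sequence.

For uniform $S$, the learner receives an i.i.d. sample from the uniform distribution on $C(a)$. Given the positions in that sample, the working set is a uniform size-$w$ subset of the unused positions. There are at least $n-t/2$ of those.

Let $R^*=0$. Almost surely, some classifier in $H$ agrees with all the actual labels. Fix $a\in L$, and let

$$f=e(a)+E_C,\qquad v=\frac{d+\ln(96/\delta)}{m}.$$

Assignment $a$ differs from $a^*$ in at most $wf$ positions. So the best error in $H$ over $C(a)$ is at most $wf/n$.

Apply (13) with $\delta'=\delta/2$, and use $w/(n-t/2)\le1-t/(2n)$. With probability at least $1-\delta/2$, the error $\mu$ over the unused positions satisfies

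$$\mu\le\left(1-\frac t{2n}\right)f+2c\,(\sqrt{fv}+v).$$

Bernstein's inequality holds without replacement, by the comparison in Section 5.2. It gives $E(a,S)\le\mu+\sqrt{2\mu v}+v$ with probability at least $1-\delta/2$. So, for a constant $c'$, with probability at least $1-\delta$,

$$E(a,S)\le\left(1-\frac t{2n}\right)f+c'(\sqrt{fv}+v).$$

Since $a\in L$, the right side is at least $e(a)=f-E_C$. Substitute $c'\sqrt{fv}\le\frac{t}{4n}f+c'^2\frac nt v$, and solve for $f$. Since $e(a)\le f$, this yields

$$B\le\frac{4n}{t}E_C+O\left(\frac{n^2}{t^2}\,v\right).$$

It remains to bound $\mathbb EE_C$. Given the set of all examples, $E_C$ is distributed as $E(a^*,S)$. For $a^*$, the best error in $H$ is zero. Integrating (13) over $\delta'$ shows that the mean error over all $n$ examples is $O(d/t)$. The mean working error is at most twice that. Hence $\mathbb EB=O(\rho)$, completing the proof of Theorem 5.1.

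## 6. Discussion

The complete filter has a statistical limit on working set size, apart from its cost in computation. To keep the bound effective, the number of training examples must grow at least as fast as $w^{2/3}$. Better training procedures and faster search over assignments cannot remove this requirement.

The loss comes from ranking partitions by working error alone. The general likely sets of Bax and Callejas (2008, Section 6.1) allow ranking by working error minus training error instead. For classifiers in $H$, that difference is at most $(n/w)\Delta\le2\Delta$. So (12) shows that this filter gives a bound of at most $\hat R+2\Delta_0$ for all $w\ge t$. This recovers the usual transductive VC bound, which has no factor $n/t$.

Some questions remain open:

1. Find the best bounds for each value of $R^*$ between zero and a constant.
2. Find the limits for particular procedures, such as nearest neighbor classifiers. These may be far below $t^{3/2}/z$. The tests of Bax and Callejas (2008) have $w<t$, which the results here do not cover.
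3. The procedures in Sections 4.2 and 5.3 use random seeds. Determine whether deterministic procedures can match them.
4. Find the constant that replaces $1/z$ when there are more than two classes.

## References

- D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.
- E. Bax. Improved error bounds based on worst likely assignments. arXiv:1504.00052, 2015.
- E. Bax and A. Callejas. An error bound based on a worst likely assignment. *Journal of Machine Learning Research*, 9:859–891, 2008.
- E. Chung and J. P. Romano. Exact and asymptotically robust permutation tests. *Annals of Statistics*, 41(2):484–507, 2013.
- L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
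- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
- Y. Lee, E. Tchetgen Tchetgen, and E. Dobriban. Batch predictive inference. arXiv:2409.13990, 2024.
- M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- I. Tolstikhin and D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.
- V. Vapnik. *Statistical Learning Theory*. John Wiley & Sons, 1998.
- V. Vovk. Transductive conformal predictors. In *Artificial Intelligence Applications and Innovations*, pages 348–360. Springer, 2013.
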